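# The Price of a Probability Measure in Selectivity Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

NeuroCDF turns an arbitrary network into a selectivity predictor induced by a *signed* measure, using $2^d$ network calls per query on $d$ attributes. We ask what it costs to guarantee a *probability* measure instead, allowing any encoding of the data and any post-processing of the calls.

For tables with at most $n^{\rho d}$ rows over $[n]^d$, the optimal cost lies between $n^{d\varphi(\rho)-4-o(1)}$ and $n^{d\varphi(\rho)+o(1)}$. Here $\varphi(\rho)=2\sqrt{1-\rho}-2(1-\rho)$ for $\rho\le 3/4$, and $\varphi(\rho)=1/2$ beyond. The lower bound holds even if only a finite Qerror is required. Polynomial cost begins at exactly three attributes, where it also survives randomization and inverse-polynomial additive error. For two attributes, $O(\log^2 n)$ calls remove all negative estimates from NeuroCDF.

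## 1 Introduction

This paper concerns the inference cost of making a learned selectivity estimator behave like a data distribution. Wu, Marcus, Xu and Ives [1] single out two properties of true selectivities: *additivity* over disjoint ranges and *monotonicity* under containment. Of the four model families they examine, only histograms have both.

Their NeuroCDF framework obtains additivity by adding and subtracting a network's outputs at the corners of the query. This works whatever the network computes, and a suitable network represents any table.

**Limitations of prior results.** NeuroCDF can return negative selectivities, which prevents training with Qerror. Its authors tried clipping and monotone networks, saw performance degrade, and left the problem open. Their attempts leave room for a better way of combining network outputs.

> **Question 1.** Can a framework make few calls to an arbitrary model, represent every table, and always be induced by a probability measure?

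> **Question 2.** If not, how does the cost depend on the number of attributes and rows?

**A sketch of our results.** Question 1 has a positive answer exactly when $d\le2$. Each of the two properties is cheap by itself in every fixed dimension.

| Guaranteed for every model | $d\le 2$ | $d\ge3$ |
|---|---|---|
| Additivity [1] | $2^d$ | $2^d$ |
| Monotonicity | $O(\log^{2d}n)$ | $O(\log^{2d}n)$ |
| Both | $O(\log^d n)$ | at least $n^{\max(1/4,\ d/2-4)-o(1)}$, at most $n^{\lfloor d/2\rfloor+o(1)}$ |

*Table 1: Calls per query, with $O(\log n)$ bits per call and up to $n^d$ rows.*

For Question 2, let $0<\rho\le1$ and define
$$f=\min\{1-\sqrt{1-\rho},\ 1/2\},\qquad \varphi(\rho)=2f(1-f). \tag{1}$$

> **Simplified Theorems 4.1 and 5.1.** For tables with at most $n^{\rho d}$ rows, the optimal cost of guaranteeing a probability measure is between $n^{d\varphi(\rho)-4-o(1)}$ and $n^{d\varphi(\rho)+o(1)}$.

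In terms of the domain size $U=n^d$, the cost is $U^{\varphi(\rho)}$ up to an error of $4/d+o(1)$ in the exponent. The limiting exponent rises until the table has $U^{3/4}$ rows and then stays at $1/2$. For wide, sparse tables, the lower bound comes close to a full scan.

**Organization.** §2 discusses prior work and §3 defines the problem. §4 proves the lower bounds. §5 and §6 give the constructions, and §7 lists what remains open. The paper contains no experiments.

## 2 Prior Work

**Selectivity learning.** Existing theory covers learnability [2], out-of-distribution generalization [1], online learning [3], and the model size needed for a given error [4]. These results do not bound the number of model calls needed for consistency. We know of no earlier polynomial lower bound for that quantity. A kd-tree histogram [5] gives the baseline of about $N^{1-1/d}$ reads for $N$ rows.

**Local proof systems.** Ordinary data structures may assume that their memory was written correctly. We require a legal output for *every* memory, as do the proof systems of Beyersdorff et al. [6]. The closest lower bound is that of Filmus, Leigh, Riazanov and Sokolov [7, Proposition 4.1]: a map whose image is a good error-correcting code needs linear locality.

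Our counting step is an adaptive version of their idea, and is also related to Simon's sensitivity lemma [8]. Selectivity functions do not form a good code. Our main work is to find many of them that positivity isolates from all the others.

**Local repair and dyadic splitting.** Monotone functions can be repaired locally [9]. Dyadic splitting of two-way tables into $2\times2$ tables appears in the work of Ma and Mao [10]. The constructions in §6 adapt these ideas.

Meng, Wang, Xu and Ogihara [11] state $O(\log^d n)$-time range summation for independent Gaussian and Poisson arrays in every dimension. We have not examined their Poisson construction and do not use it. For $d\ge3$, Theorem 4.2 excludes any stateless realization that makes polylogarithmically many calls with polylogarithmic word size, always yields a nonnegative array, and can yield every $0/1$ array.

## 3 Preliminaries and Problem Setup

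### 3.1 Selectivity Functions

Throughout, $d$ is fixed, $n$ is a large power of two, and logarithms have base two. A *table* $D$ is a nonempty multiset in $[n]^d$. A *query* is a box $R$, and $S_D(R)$ is the fraction of rows in $R$. On this finite domain, a predictor is induced by a probability measure exactly when it is additive, monotone, and equal to 1 on $[n]^d$.

A *$k$-cell* is a query that fixes $k$ attributes and leaves the rest free. There are $\binom dk n^k$ of them. We write $\pi_J$ for projection onto the attributes $J$.

### 3.2 Models and Frameworks

A *model* is any function $M:\{0,1\}^w\to\{0,1\}^w$. Its inputs are *addresses*. An address is *occupied* if its value is not the zero word.

A *framework* is an algorithm that, given $R$, makes at most $t$ adaptive calls to $M$ and outputs $\hat S_M(R)$. It may use randomness and unlimited computation, but keeps no state between queries. Its *cost* is $tw$. Charging for $w$ is necessary, since otherwise one call could return the whole table.

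A framework is *$\epsilon$-valid* if every model $M$ has a probability measure $\mu_M$ such that
$$\Pr\big[|\hat S_M(R)-\mu_M(R)|\le\epsilon\big]\ge 2/3\qquad\text{for every }R.$$
Fix one such $\mu_M$ for each $M$. The framework *$\epsilon$-represents* $D$ if some $M$ satisfies $|\mu_M(R)-S_D(R)|\le\epsilon$ for all $R$. We omit $\epsilon$ when it is zero. All our constructions are deterministic.

Architectures that are valid by design, such as mixtures of product distributions, fit this definition with $M$ as the parameter array. Our bounds then concern the parameters read per query.

### 3.3 Basic Tools

A query *watches* an address under $M$ if it calls that address with probability at least $1/3$. Each query watches at most $3t$ addresses.

**Lemma 3.1.** *Consider an $\epsilon$-valid framework. Suppose $M$ and $M'$ differ only on a set of addresses that $R$ touches, under $M$, with probability less than $1/3$. Then $|\mu_M(R)-\mu_{M'}(R)|\le2\epsilon$.*

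*Proof.* Run the query on both models with the same coins. With positive probability, the first run avoids the set and both runs are $\epsilon$-accurate. The two outputs are then equal. ∎

**Lemma 3.2.** *At most $2^{2ws}$ models have at most $s$ occupied addresses.*

*Proof.* List $\lfloor s\rfloor$ address–value pairs, padding with pairs of value zero. ∎

We also use **Shearer's inequality** [12]. If each attribute lies in exactly $j\ge1$ of the sets $J_1,\dots,J_r$, then every $W\subseteq[n]^d$ satisfies $|W|^j\le\prod_i|\pi_{J_i}(W)|$.

**Problem Definition.** We seek the least cost of a valid framework that represents every table with at most $N$ rows.

## 4 Lower Bounds for Probability Measures

Both proofs erase addresses from a model of a table. If any change to the table's measure affects many queries, then few addresses can be indispensable. What remains is too short to describe the table.

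### 4.1 The Exponent for Many Attributes

> **Theorem 4.1 (Cost Lower Bound).** Fix $0<\rho\le1$. Suppose a valid framework has, for every table $D$ with at most $n^{\rho d}$ rows, a model $M$ such that $\mu_M$ and $S_D$ have the same support. Then
> $$tw\ge n^{d\varphi(\rho)-4-o(1)}.$$

Equal supports amount to a finite Qerror on every query, with the convention $0/0=1$.

#### 4.1.1 Proof of Theorem 4.1

We may assume $\rho\le3/4$, since larger values include that case. Then $1-\rho=(1-f)^2$. Fix $0<\zeta<d\rho$ and put
$$a=f^2d,\qquad p=n^{-d(1-\rho)-\zeta},\qquad K=\lceil4d^2/\zeta\rceil.$$
Let $D$ contain each point of $[n]^d$ independently with probability $p$.

**Lemma 4.1.** *With probability $1-o(1)$, both of the following hold.*

* **(P1)** *No nonempty $X\subseteq D$ with $|X|\le K$ has $|\pi_{\{i\}}(X)|\le|X|/4$ for every $i$.*
* **(P2)** *For $1\le j<d$, every nonempty $X\subseteq D$ with $|X|\le n^{j-a}$ has $|\pi_J(X)|>2|X|/K$ for some set $J$ of $j$ attributes.*

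*Proof.* The expected number of sets violating (P1) is $\sum_{\ell=1}^K O(n^{d\ell/4})p^\ell$. This is $o(1)$ because $1-\rho\ge1/4$.

For (P2), fix $j$ and $\ell\le n^{j-a}$. We count violating sets of size $\ell$ through their projections onto the $d$ cyclic intervals of $j$ attributes. Each projection is nonempty and has at most $2\ell/K$ elements. So the projections can be chosen in at most $n^{2d^2\ell/K}\le n^{\zeta\ell/2}$ ways.

By Shearer's inequality, at most $\ell^{d/j}$ points are compatible with the chosen projections. This leaves at most $(e\ell^{d/j-1})^\ell$ choices for $X$. The AM–GM inequality gives
$$(j-a)\Big(\frac dj-1\Big)=d+a-j-\frac{ad}{j}\le(\sqrt d-\sqrt a)^2=d(1-\rho).$$
The expected number of violating sets is therefore at most
$$\big(n^{\zeta/2}\cdot e\,n^{d(1-\rho)}\cdot p\big)^\ell=(e\,n^{-\zeta/2})^\ell.$$
The sum over $j$ and $\ell\ge1$ is $o(1)$. ∎

The next lemma is the usual doubling argument for null designs; compare [13].

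**Lemma 4.2.** *Let $\nu$ be a signed measure and $X=\{x:\nu(x)<0\}$. Let $C$ be a $k$-cell meeting $X$, and let $0\le r\le d-k$. If every $(k+r)$-cell inside $C$ has mass zero, then $|X\cap C|\ge2^r$.*

*Proof.* The case $r=0$ is immediate. For $r\ge1$, the cell $C$ has mass zero, so it contains both a negative and a positive point. Fixing an attribute on which they differ gives two disjoint $(k+1)$-cells. Each has mass zero and contains a point of nonzero mass, so each meets $X$. Apply induction to both. ∎

**Lemma 4.3 (Isolation).** *Let $D$ satisfy (P1) and (P2). Let $\nu\ne0$ have total mass zero and be nonnegative outside $D$. Then, for some $k$, more than $n^{k-a-4}/K$ of the $k$-cells have nonzero mass.*

*Proof.* Suppose not. The set $X=\{x:\nu(x)<0\}$ is a nonempty subset of $D$. Put $\ell=|X|$. Taking $k=d$ shows $\ell\le n^{d-a-4}$. Hence the integer $j$ defined by
$$n^{j-a-1}<\ell\le n^{j-a}$$
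satisfies $1\le j\le d-4$.

Fix any set $J$ of $j$ attributes. Call a cell fixing $J$ *clean* if every $(j+3)$-cell inside it has mass zero. Cells fixing $J$ are disjoint, so at most $n^{j+3-a-4}/K<\ell/K$ of them are not clean.

Let $C$ be a clean cell meeting $X$. By Lemma 4.2 with $r=2$, every $(j+1)$-cell inside $C$ that meets $X$ contains at least four points of $X$. So every value that occurs in any attribute of $X\cap C$ occurs there at least four times. Property (P1) forces $|X\cap C|>K$.

Thus fewer than $\ell/K$ clean cells meet $X$, and $|\pi_J(X)|<2\ell/K$. Since $J$ was arbitrary, this contradicts (P2). ∎

We now finish the proof. Put $N_0=pn^d=n^{d\rho-\zeta}$. With probability at least $1/2$, the set $D$ satisfies (P1), (P2) and $N_0/2\le|D|\le2N_0\le n^{d\rho}$. Each such set has probability at most $p^{N_0/2}\le2^{-N_0/2}$. There are therefore at least $2^{N_0/2-1}$ such sets.

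For each of them, choose a model $M$ with the fewest occupied addresses subject to $\operatorname{supp}\mu_M=D$. Setting any occupied address to zero gives a model $M'$ with $\mu_{M'}\ne\mu_M$.

By validity, $\nu=\mu_{M'}-\mu_M$ has total mass zero and is nonnegative outside $D$. Lemmas 4.3 and 3.1 show that, for some $k$, more than $n^{k-a-4}/K$ of the $k$-cells watch this address under $M$. So the number of occupied addresses is at most
$$s=\sum_{k=0}^d\frac{3t\binom dk n^k}{n^{k-a-4}/K}=3K2^d\,t\,n^{a+4}.$$

Different sets $D$ give different models, so Lemma 3.2 yields $2ws\ge N_0/2-1$. Since $d\rho-a=d\varphi(\rho)$, we obtain $tw=\Omega(n^{d\varphi(\rho)-4-\zeta})$. Finally, $\zeta$ can be taken arbitrarily small. ∎

#### 4.1.2 Remark

The proof uses only equality predicates, so it also applies to categorical attributes.

For $d\ge16$, take $f=2/\sqrt d$. The row bound is then $N=n^{4\sqrt d-4}$, and the theorem gives
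$$tw\ge N^{\,1-2/(\sqrt d-1)-o(1)}.$$
Thus the exponent approaches that of a full scan as the number of attributes grows.

### 4.2 Three Attributes and Approximate Answers

Theorem 4.1 says nothing for small $d$. It also relies on exact zeros, which a little uniform background mass would destroy. The next theorem has neither limitation.

> **Theorem 4.2 (Robust Lower Bound).** Let $d\ge3$ and $0\le\epsilon\le n^{-8}$. Every $\epsilon$-valid framework that $\epsilon$-represents all duplicate-free tables with at most $n^2$ rows has $tw=\Omega(n^{1/4})$.

It suffices to treat $d=3$, since further attributes can be made constant and left unqueried.

#### 4.2.1 The Hard Tables

Put $L=\lfloor(n/100)^{1/4}\rfloor$ and $m=100L^3$. All lines and planes below are axis-parallel.

**Lemma 4.4.** *There is a set $\Lambda\subseteq[m]^3$ of size $50L^4$ such that:*

1. *if all three lines through a point meet $\Lambda$, then the point is in $\Lambda$;*
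2. *every nonempty $X\subseteq\Lambda$ with $|X|\le L$ meets more than $3|X|/2$ of the $3m$ planes.*

*Proof.* Select each point independently with probability $L/m^2$. The expected number selected is $100L^4$.

A violation of property 1 requires a *triangle* $(x',y,z),(x,y',z),(x,y,z')$ with $x'\ne x$, $y'\ne y$ and $z'\ne z$. The expected number of triangles is at most $m^6(L/m^2)^3=L^3$.

For a set of size $\ell\le L$ violating property 2, choose $\lfloor3\ell/2\rfloor$ planes that include all those it meets. At most $(\ell/2)^3$ points lie on three of these planes. The expected number of such sets is therefore at most
$$\Big(\frac{2em}{\ell}\Big)^{3\ell/2}\Big(\frac{e\ell^2}{8}\Big)^\ell\Big(\frac L{m^2}\Big)^\ell\le\big(5L\sqrt{\ell/m}\big)^\ell\le2^{-\ell}.$$

Delete one point from every triangle and every violating set. In expectation at least $100L^4-L^3-1\ge50L^4$ points remain. Take an outcome with that many points and keep exactly $50L^4$. ∎

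Tile $[mL]^3\subseteq[n]^3$ with $L^3$ blocks of side $m$, and place a translate of $\Lambda$ in each. Let $P$ be their union, and put $N=|P|=50L^7\le n^2$. The hard tables are the nonempty subsets of $P$.

We call the following queries *guards*.

* The lines that meet $P$. Each contains at least $L$ points of $P$, so there are at most $N/L$ in each direction.
* The *slices*, meaning the nonempty intersections of a block with a plane. There are $3mL^3=6N/L$ of them.

There are at most $9N/L$ guards in total.

**Lemma 4.5.** *Let $D\subseteq P$ be nonempty. Let $\mu,\mu'$ be probability measures that are within $\eta$ of $S_D$ on every guard. Suppose $|\mu(x)-\mu'(x)|\le\eta$ for all but at most $L$ points of $P$. Then $|\mu(x)-\mu'(x)|\le33\eta N$ for all $x\in P$.*

*Proof.* In each direction, the guard lines have total $S_D$-mass 1, and hence total $\mu$-mass at least $1-\eta N/L$. By property 1, a point on three guard lines belongs to $P$. Thus $\mu(P^c)\le3\eta N/L$, and the same holds for $\mu'$.

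Let $u$ equal $\mu-\mu'$ on the exceptional points and zero elsewhere. Every point lies in at most three slices, so
$$\sum_{G\text{ slice}}|u(G)|\le2\eta\cdot\frac{6N}L+3\Big(\eta N+\frac{6\eta N}L\Big)\le33\eta N.$$

We bound this sum from below by the expander argument from sparse recovery [14]. For each slice,
$$|u(G)|\ge2\max_{x\in G}|u(x)|-\sum_{x\in G}|u(x)|.$$
Put $X_\tau=\{x:|u(x)|>\tau\}$. Summing over slices gives
$$\sum_G|u(G)|\ge\int_0^{\|u\|_\infty}\big(2\,\#\{G:G\cap X_\tau\ne\emptyset\}-3|X_\tau|\big)\,d\tau.$$
Property 2, applied block by block, shows that the integrand is at least 1. Hence $\|u\|_\infty\le33\eta N$. ∎

#### 4.2.2 Proof of Theorem 4.2

Assume $tw\le L$, since otherwise we are done. The *tests* are the guards together with the point queries on $P$. There are at most $10N$ tests. Put $q=60tN$ and $s=30tN/L$.

Fix a nonempty $D\subseteq P$ and start from a model that $\epsilon$-represents it. While the current model has $y>s$ occupied addresses, perform one of two steps.

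* **Bulk step, if $y\ge q$.** The *load* of an address is the sum, over all tests, of the probability that the test calls it. The total load is at most $10tN$. Erase the $\lfloor y/q\rfloor$ occupied addresses of least load. Their total load is at most $1/6$, so by Lemma 3.1 the mass of each test changes by at most $2\epsilon$.
* **Single step, if $y<q$.** At most $27tN/L$ addresses are watched by a guard. At most $3tN/L$ are watched by more than $L$ point queries on $P$. Since $y>s$, some occupied address is of neither kind. Erase it. The masses of all guards, and of all but at most $L$ points of $P$, change by at most $2\epsilon$.

Initially $y\le2^w$, and a bulk step multiplies $y$ by at most $1-1/(2q)$. So there are at most $2qw$ bulk steps and $q$ single steps. Their total is at most $T=180NL=O(L^8)$.

Throughout the process, every guard stays within $\eta=(2T+1)\epsilon$ of its true selectivity. Lemma 4.5 therefore applies to each consecutive pair of measures. The final model $M^*$ satisfies, for every $x\in P$,
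$$|\mu_{M^*}(x)-S_D(x)|\le\epsilon+33\eta NT=O(\epsilon L^{23})=O(L^{-9}).$$

For large $n$ this is less than $1/(2N)$. Hence $M^*$ determines the table:
$$D=\{x\in P:\mu_{M^*}(x)>1/(2N)\}.$$
Lemma 3.2 gives $2^N-1\le2^{2ws}$. Therefore $tw\ge L/61=\Omega(n^{1/4})$. ∎

### 4.3 Summary and Discussion

> **Summary.** With three or more attributes, a framework of polylogarithmic cost either fails to represent some table or has a model whose answers match no probability measure.

Positivity has the same role in both proofs. It lets a range of mass zero certify that every point inside has mass zero. A signed measure can hide cancelling masses there, which is why NeuroCDF escapes the bounds.

## 5 Modeling Marginals with a Tree

### 5.1 Overview

A kd-tree histogram descends into every node that the query boundary crosses. We instead store all $j$-attribute marginals at each node and descend only when more than $j$ attributes are cut. Counting only nodes that meet a low-dimensional face is familiar from Klee's measure problem [15]. Here the marginals also ensure that an error inside a node cannot affect queries that do not descend into it.

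> **Theorem 5.1 (Cost Upper Bound).** For $0<\rho\le1$, there is a valid framework with $w=O(\log n)$ and cost $n^{d\varphi(\rho)+o(1)}$ that represents every table with at most $n^{\rho d}$ rows. Cost $n^{\lfloor d/2\rfloor+o(1)}$ also suffices.

### 5.2 Construction

Let $N=n^{\rho d}$. Fix an integer $0\le j<d$ and a real $0<g\le1$, both chosen later. Put $B=2^{\lceil\sqrt{\log n}\rceil}$ and $Q=\lfloor g\log_B n\rfloor$.

The *summary* of a measure on a box is the list of its $j$-attribute marginals. A summary is *feasible* if it comes from a nonnegative measure on that box. For each box and feasible summary, fix one such measure as the *default*.

The model is read as a tree of arity $2B$ and depth $dQ$. Each node records a box and a summary with integer entries. The root's box is $[n]^d$. Each bottom node also lists at most $\lceil N/B^{dQ}\rceil$ rows. This layout has $n^{O(d)}$ addresses, so $w=O(\log n)$ suffices.

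The levels split the attributes in cyclic order. A *legal split* of an integer interval $[v_0,v_{2B}]$ consists of the intervals $[v_{b-1},v_b]$, $1\le b\le2B$, where
$$0\le v_b-v_{b-1}\le\lceil(v_{2B}-v_0)/B\rceil.$$
Neighbouring intervals share an endpoint, which lets us divide tied rows between them.

If the root summary is infeasible or has total mass zero, we answer from the uniform distribution. Otherwise we define a measure $\mu_v$ for the root, and recursively for other nodes $v$, as follows.

1. Suppose the children of $v$ form a legal split, and their summaries are feasible and add up to that of $v$. Then $\mu_v$ is the sum of their measures.
2. Suppose $v$ is a bottom node whose rows lie in its box and reproduce its summary. Then $\mu_v$ is their counting measure.
3. In every other case, $\mu_v$ is the default for its box and summary.

### 5.3 Theoretical Analysis

**Validity.** By induction, each $\mu_v$ is nonnegative, is supported in its box, and has the recorded summary. Normalizing the root measure gives a probability measure $\mu_M$.

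**Representation.** Given a table, sort the rows of a node by the splitting attribute and divide them into $B$ nearly equal groups. Use the $B-1$ group boundaries and $B-1$ evenly spaced values as cut points, repeating one to get $2B$ intervals. Assign each group's rows to the intervals between its two boundaries.

This split is legal, and each child receives at most a $1/B$ share of the rows, rounded up. The bottom lists therefore fit. With the true summaries recorded, every check passes and $\mu_M=S_D$.

### 5.4 Efficiency

Say that $R$ *cuts* attribute $i$ of a box if the box's $i$th side has values both inside and outside the $i$th side of $R$. We compute $\mu_v(R)$ as follows.

* If $R$ misses the box of $v$, return zero.
* If $R$ cuts at most $j$ attributes, compute the answer from the summary.
* Otherwise *open* $v$: read its children's records or its row list, and follow cases 1–3.

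A cut side contains one of the two pairs of consecutive values that straddle an end of $R$ in that attribute. Fix $j+1$ attributes and one such pair for each. There are $O(1)$ choices.

When a chosen attribute is split, at most one child contains its pair. Any other split has $2B$ children. So at a depth $k$ with $\lfloor k/d\rfloor=r\le Q$, the number of opened nodes is
$$O\big((2B)^{(r+1)(d-j-1)}\big)\le n^{o(1)}B^{r(d-j-1)},$$
where we used $Q\le\sqrt{\log n}$.

Each side at this depth has at most $3n/B^r$ values. Opening an internal node therefore costs $O(B(n/B^r)^j)$ calls. Opening a bottom node costs $O(1+N/B^{dQ})$ calls. Since $B^Q=n^{g-o(1)}$, summing over depths gives
$$tw\le n^{o(1)}\Big(n^j+n^{\,j+g(d-2j-1)}+n^{\,\rho d-g(j+1)}\Big). \tag{2}$$

For $\rho\le3/4$, take $g=f$ and $j=\lfloor fd\rfloor$. Since $f\le1/2$ and $\rho=2f-f^2$, the three exponents in (2) are at most
$$fd,\qquad fd(1-2f)+fd,\qquad \rho d-f^2d.$$
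Each is at most $2df(1-f)=d\varphi(\rho)$.

For any $\rho\le1$, taking $g=1$ and $j=\lfloor d/2\rfloor$ bounds all three exponents by $\lfloor d/2\rfloor$. This covers $\rho>3/4$ and proves Theorem 5.1. ∎

**Limitation.** The feasibility checks and defaults require linear programs of size $n^{O(d)}$. The theorem bounds model calls, and we make no claim of practical running time.

## 6 Repairing CDFs by Dyadic Clipping

For a positive integer $x$, let $x^\pm=x\pm2^e$, where $2^e$ is the largest power of two dividing $x$. Thus $x$ is the midpoint of the dyadic interval $(x^-,x^+]$.

### 6.1 One or Two Attributes

> **Theorem 6.1.** For $d\le2$, any predicted CDF $F$ on $\{0,\dots,n\}^d$ can be replaced by the CDF $\tilde F$ of a probability measure. Each value of $\tilde F$ needs at most $(1+\log n)^d$ values of $F$. If $F$ is already the CDF of a probability measure on $[n]^d$, then $\tilde F=F$.

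*Proof.* Let $d=2$. Set $\tilde F=0$ on both axes and $\tilde F(n,n)=1$. For $0<x<n$, obtain $\tilde F(x,n)$ by clipping $F(x,n)$ to $[\tilde F(x^-,n),\tilde F(x^+,n)]$. Treat $\tilde F(n,y)$ symmetrically. This boundary rule alone proves the case $d=1$.

For $0<x,y<n$, consider the rectangle $(x^-,x^+]\times(y^-,y^+]$. Let $r_0,r_1$ be the $\tilde F$-masses of its left and right halves, and $c_0,c_1$ those of its lower and upper halves. They depend only on coarser values of $\tilde F$, and $r_0+r_1=c_0+c_1$.

The lower-left quarter has mass $z=\tilde F(x,y)-b$, where
$$b=\tilde F(x^-,y)+\tilde F(x,y^-)-\tilde F(x^-,y^-).$$
The other quarters have masses $r_0-z$, $c_0-z$ and $z+r_1-c_0$. All four are nonnegative exactly when
$$\max(0,\ c_0-r_1)\le z\le\min(r_0,c_0). \tag{3}$$
This interval is nonempty whenever the four halves are nonnegative. We define $z$ by clipping $F(x,y)-b$ to it.

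Induction on the sum of the two dyadic depths shows that every dyadic rectangle has nonnegative mass. This includes every single point. The same induction shows that a true CDF is never clipped.

The recursion from $x$ reaches only $0$, $n$, and midpoints of dyadic intervals containing $(x^-,x^+]$. The same holds for $y$, which gives the bound on calls. ∎

Storing integer cumulative counts and dividing by the recorded total (or by 1 if it is zero) gives the $O(\log^d n)$ entry of Table 1.

**Remark.** For training, one can replace each clip by a sigmoid output that selects an interior point of the permitted interval. When all four halves are positive, (3) has nonempty interior. Every nonempty query then has a strictly positive estimate that is piecewise smooth in the network outputs. This removes the sign obstruction to Qerror for two attributes.

With three attributes, the analogue of (3) can be empty. Pairwise marginals can consistently assert that each two of three binary attributes differ, although no row satisfies all three assertions.

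### 6.2 Monotonicity Alone

> **Proposition 6.1.** Any function on $\{1,\dots,2^h-1\}^k$ can be made coordinatewise nondecreasing with $h^k$ calls per value. Nondecreasing functions are left unchanged.

*Proof.* For a sequence $G$, set $\tilde G(0)=-\infty$, $\tilde G(2^h)=+\infty$, and
$$\tilde G(x)=\operatorname{median}\{\tilde G(x^-),G(x),\tilde G(x^+)\}.$$
This uses at most $h$ calls, produces a nondecreasing sequence, and fixes nondecreasing sequences. Also, $G\le G'$ implies $\tilde G\le\tilde G'$. So applying the rule along one axis preserves monotonicity along the others. Apply it along each axis in turn. ∎

Encode a box $\prod_i[a_i,b_i]$ by the $2d$ numbers $n+1-a_i$ and $b_i$. Containment becomes the coordinatewise order, which gives the monotonicity row of Table 1.

The proposition also bears on the monotone networks tried in [1]. Suppose a framework is valid only for monotone models on a grid of fixed dimension and polynomial side. Composing it with this repair makes it valid for all models. Theorems 4.1 and 4.2 therefore still apply, up to polylogarithmic factors.

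## 7 Conclusions and Open Problems

The signed measures in NeuroCDF are essential to its small number of calls. For three or more attributes, guaranteeing a probability measure has polynomial cost, and the exponent is within four of $d\varphi(\rho)$.

Three questions remain. First, we have not found the exact exponent in any fixed dimension $d\ge3$; for dense tables with $d=3$, it lies between $1/4$ and $1$. Second, under inverse-polynomial additive error we prove a polynomial lower bound, but not the full curve $\varphi$. Third, it remains to test whether the construction of §6.1 trains well with Qerror.

## References

1. P. Wu, H. Xu, R. Marcus, Z. G. Ives. A practical theory of generalization in selectivity learning. *PVLDB* 18, 2025. arXiv:2409.07014.
2. X. Hu et al. Selectivity functions of range queries are learnable. *SIGMOD*, 2022.
3. F. Shen, D. Panigrahi, S. Roy. Selectivity estimation for linear queries via online learning. arXiv:2607.02895.
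4. S. Zeighami, C. Shahabi. Towards establishing guaranteed error for learned database operations. *ICLR*, 2024.
5. J. L. Bentley. Multidimensional binary search trees used for associative searching. *CACM*, 1975.
6. O. Beyersdorff et al. Verifying proofs in constant depth. *ACM Trans. Comput. Theory*, 2013.
7. Y. Filmus, I. Leigh, A. Riazanov, D. Sokolov. Sampling and certifying symmetric functions. arXiv:2305.04363.
8. H.-U. Simon. A tight $\Omega(\log\log n)$-bound on the time for parallel RAM's to compute nondegenerated Boolean functions. *FCT*, 1983.
9. M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM J. Comput.*, 2010.
10. L. Ma, J. Mao. Fisher exact scanning for dependency. *JASA*, 2019.
11. J. Meng, H. Wang, J. Xu, M. Ogihara. On efficient range-summability of IID random variables in two or higher dimensions. arXiv:2110.07753.
12. F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
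13. P. Frankl, J. Pach. On the number of sets in a null $t$-design. *European J. Combin.*, 1983.
14. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
15. M. Overmars, C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM J. Comput.*, 1991.
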